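# On Measuring the Cost of Data Mining When the Modeler Learns From Experience

Claude

*Autonomous unpublished manuscript*

Generalized degrees of freedom measure the cost of data mining and are estimated by repeating the analysis on perturbed data. A human modeler, who remembers every dataset, cannot repeat an analysis. I show that the cost can be measured nevertheless, and I determine how accurately. Suppose that $n$ responses have independent normal errors whose common variance $\sigma^2$ is known up to a constant factor, and that the residual sum of squares is $O(n\sigma^2)$. The modeler is shown at most $T$ datasets with decreasing noise. The last one, which comes at an unannounced time, is the actual dataset. For every mean and every modeler, the degrees of freedom realized by the last fit can then be estimated with error of order $\rho=n/\min(T,n^{1/4})^{1/2}$. The main results are two matching lower bounds. They apply to methods that see only the data and the returned fits, with $T\le\exp(n^{1/4})$. Against modelers with memory, no scheme, however interactive, improves the order $\rho$ by more than a factor $(\log T)^{1/4}$. Against deterministic procedures without memory, no scheme whose perturbations are chosen without reference to the fits improves the order at all. For such schemes the exact worst-case accuracy is therefore $n^{7/8}$. It is attained with $n^{1/4}$ analyses and is no better with $\exp(n^{1/4})$.

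KEY WORDS: Adaptive data analysis; Data perturbation; Degrees of freedom; Loss estimation; Minimax lower bound; Selection bias.

## 1. INTRODUCTION

A fit obtained by searching through the data looks better than it is. Ye (1998) proposed to measure this optimism by generalized degrees of freedom (GDF). To estimate them, one adds noise to the response, repeats the whole analysis, and records how the fit moves. Nothing need be known about the inner workings of the analysis. Related proposals are due to Breiman (1992) and Efron (1986, 2004).

Ye left two matters unresolved. He used $T\ge n$ perturbations and suggested that fewer might do. More fundamentally, he regarded the method as infeasible for a human modeler, because each analysis affects the next. Behind both lies one question: How accurately can the cost of an arbitrary analysis be measured by experimenting on the analyst?

Most answers restrict the analysis. Stein's (1981) risk estimate requires a weakly differentiable fit, and Bellec and Zhang (2021) studied its accuracy. Mikkelsen and Hansen (2018) allowed certain discontinuities. Wainwright (2025) bounded the realized loss of least squares procedures under a nonexpansiveness condition.

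Other answers change the target. Tian (2020) and Oliveira, Lei, and Tibshirani (2021) assess discontinuous procedures by evaluating a fit to noisier data. Work on adaptive data analysis accommodates analysts with memory, but it limits what they learn about the sample (Dwork et al. 2015; Russo and Zou 2015; Wang, Lei, and Fienberg 2016). Without restrictions, the analogous problem for independent draws from an unknown distribution can have no consistent solution (Feldman, Kale, Raman, Talwar, and Tewari 2026).

In this article the modeler sees the actual data in full and may respond in any way, using everything seen before. The object of assessment is the fit returned for those data. When the residual sum of squares is $O(n\sigma^2)$, the attainable error with $T$ analyses is governed by

$$\rho(n,T)=\frac{n}{\sqrt{\min(T,n^{1/4})}}. \tag{1}$$

Section 2 sets out the framework, and Section 3 gives an algorithm that attains (1) for every modeler. Sections 4 and 5 give the lower bounds, both for $T\le\exp(n^{1/4})$. The first covers all interactive schemes against modelers with memory and is sharp up to a factor $(\log T)^{1/4}$. The second covers deterministic procedures and all schemes that, like Ye's, perturb without consulting the fits. It is sharp up to a constant. Section 6 discusses what remains open. Proofs are in the Appendix.

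Throughout, $Y=\mu+\varepsilon$ with $\mu\in\mathbb R^n$ arbitrary and $\varepsilon\sim N(0,\sigma^2I)$, and $|\cdot|$ is the Euclidean norm.

## 2. MODELERS, PROTOCOLS, AND REALIZED DEGREES OF FREEDOM

*Definition 1.* A *modeler* receives datasets $X_0,X_1,\ldots\in\mathbb R^n$ in turn. In round $t$ the modeler returns a fit in $\mathbb R^n$ that is a Borel function of $X_0,\ldots,X_t$ and of a private random element $\omega$. This element is independent of $\varepsilon$ and of the statistician's randomization. A *procedure* is a modeler who always returns $f(X_t)$ for one fixed Borel map $f$.

A modeler may know the statistician's method and may even know $\mu$. The statistician does not know the modeler's strategy.

*Definition 2.* A *protocol of length* $T$ submits at most $T$ datasets. Each is a Borel function of $Y$, the fits returned so far, and a random seed. At least one of them equals $Y$. At the end the protocol designates a round in which $Y$ was submitted and reports an estimate. The protocol is *oblivious* if the submitted datasets depend only on $Y$ and the seed.

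Ye's algorithm, together with the fit to $Y$ itself, is an oblivious protocol. The definition allows any perturbation distribution and any processing of the fits.

Let $\hat\mu$ be the fit in the designated round, let $r=Y-\hat\mu$, and let $\mathrm{RSS}=|r|^2$. The *realized degrees of freedom* are

$$D=\frac{\varepsilon'(\hat\mu-\mu)}{\sigma^2}=\frac{|\varepsilon|^2-r'\varepsilon}{\sigma^2}. \tag{2}$$

For a procedure, $ED$ is the GDF whenever it exists. The loss of the fit is

$$L=|\hat\mu-\mu|^2=\mathrm{RSS}-|\varepsilon|^2+2\sigma^2D. \tag{3}$$

So $D$ is the correction that the fit in hand requires. It is also the quantity that one can hope to estimate.

*Example 1.* Let $\sigma=1$ and $\mu=(\mu_1,0,\ldots,0)'$. Let $f(y)=y$ if $y_1>0$ and $f(y)=0$ otherwise. Then $ED/n\to\Phi(\mu_1)$, where $\Phi$ is the standard normal distribution function. This limit cannot be estimated consistently, because only $Y_1$ carries information about $\mu_1$. In contrast, $D/n$ is close to the observable indicator of $Y_1>0$. With perturbations of fixed size $\tau$, Ye's sensitivities for coordinates $2,\ldots,n$ converge to $\Phi(Y_1/\tau)$ as the number of perturbations grows. They track neither quantity.

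## 3. MEASURING THE COST BY REHEARSAL

The following protocol lets the modeler rehearse. The statistician maintains an estimate $b$ of $\varepsilon/\sigma^2$ and corrects it along each residual that the modeler produces.

*Algorithm 1.* Fix a length $T$ and a perturbation size $\tau$.

- Draw $J$ uniformly from $\{0,\ldots,T-1\}$, and draw $W_1,\ldots,W_J$ independently from $N(0,\tau^2I)$. Disclose none of these.
- For $t=0,\ldots,J$, submit $X_t=Y+W_{t+1}+\cdots+W_J$. Thus $X_J=Y$.
- Let $u_t$ be the unit vector along the residual in round $t$, or a fixed unit vector if the residual is zero.
- Set $b_0=0$ and, for $t<J$,
$$b_{t+1}=b_t+\left(\frac{u_t'W_{t+1}}{\tau^2}-u_t'b_t\right)u_t. \tag{4}$$
- Designate round $J$ and report $\hat D=n-r'b_J$.

When the modeler chooses $u_t$, the increment $W_{t+1}$ has been seen only as part of $X_t$. Hence $u_t'W_{t+1}/\tau^2$ is a noisy but nearly unbiased reading of the scaled error along $u_t$. This is the noise-splitting identity of Tian (2020) and Oliveira et al. (2021).

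No reading is available in the last round. However, a round in which $b_t$ is badly wrong along $u_t$ removes a large part of the total squared error of $b_t$, so there can be few such rounds. The modeler also cannot tell which round is the last, so the last is unlikely to be one of them.

Update (4) is Kaczmarz's (1937) projection, and the counting argument is standard in online learning (Cesa-Bianchi, Long, and Warmuth 1996). Averaging over a random point on a path of decreasing noise was used for another purpose by Eldan (2020).

*Theorem 1.* Let $h=\tau^2/\sigma^2$. Suppose that $T\le n^{1/4}$ and $0<h\le1/(2\sqrt n)$. For every $\mu$ and every modeler, Algorithm 1 satisfies

$$E\,\frac{(\hat D-D)^2}{n+\mathrm{RSS}/\sigma^2}\le\frac{2n}{T}+18\left(\frac1h+hn^{3/2}\right). \tag{5}$$

If $n\ge16$ and $h=n^{-3/4}$, the right side is at most $38n/T$.

The three terms correspond to the number of rehearsals, the noise in the readings, and the modeler's ability to sense the noise level. If $\mathrm{RSS}=O_p(n\sigma^2)$, the error is $O_p\{\rho(n,T)\}$; for larger $T$, use only $\lfloor n^{1/4}\rfloor$ rounds. The variance $\sigma^2$ enters only through the choice of $\tau$, so its order of magnitude suffices.

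*Corollary 1.* Under the conditions of Theorem 1, let $\hat L=\mathrm{RSS}-n\sigma^2+2\sigma^2\hat D$. Then (5) holds with $(\hat L-L)/(2\sigma^2)$ in place of $\hat D-D$.

The next result concerns Ye's two criteria that do not use $\sigma^2$.

*Corollary 2.* Let $n,T\to\infty$ with $T\le n^{1/4}$, and let $hn^{3/4}$ stay bounded away from $0$ and $\infty$. For any sequence of means and modelers:

a. $n\,\mathrm{RSS}/(n-\hat D)^2\ge\sigma^2\{1-o_p(1)\}$, where the left side is infinite if $\hat D=n$.

b. If $n\sigma^2/\mathrm{RSS}=O_p(1)$ and $r'(\hat\mu-\mu)=o_p(n\sigma^2)$, then $\mathrm{RSS}/\{\sigma^2(n-\hat D)\}\to1$ in probability.

*Remark 1.* For a procedure, the assessed fit is exactly $f(Y)$. For a modeler with memory, it is the fit actually returned for $Y$, which the rehearsals may have influenced. Theorem 1 says nothing about the fit that such a modeler would have returned without them.

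## 4. THE LIMIT FOR MODELERS WITH MEMORY

Algorithm 1 ignores the fits when it chooses datasets, and it stops after $n^{1/4}$ rounds. One might expect to do much better by cross-examination, choosing each dataset in light of the earlier answers and continuing after $Y$ has been shown. The gain is at most logarithmic.

*Theorem 2.* There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $T\le\exp(n^{1/4})$. For every protocol of length $T$, which may use $\sigma$, there are a mean $\mu$ and a modeler, all of whose fits have residual sum of squares $n\sigma^2$, such that

$$P\{|\hat D-D|\ge c\,\rho(n,T)/\gamma\}\ge1/5. \tag{6}$$

Here $\gamma=1$ if $T\le n^{1/4}$, and $\gamma=(\log T)^{1/4}$ otherwise. The same holds for estimating $L/\sigma^2$.

The modeler in the proof keeps a private gauge of how noisy each dataset is. It changes its residual only when the gauge sets a new low by a fixed margin, which happens at most about $n^{1/4}$ times. Each new residual occupies a fresh block of coordinates and carries a hidden sign. The sign can be detected only if the dataset that prompted the change was far from $Y$. But the residual in force when $Y$ arrives was prompted by a dataset close to $Y$.

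The record-setting rule, and the counting argument that protects the gauge, adapt the Ladder of Blum and Hardt (2015). Here it is the modeler who uses them. Giving the adversary information about the truth is customary in adaptive data analysis (Hardt and Ullman 2014; Wang et al. 2016).

## 5. THE LIMIT FOR DATA PERTURBATION

Memory is not the source of the difficulty for oblivious protocols. The same bound holds for ordinary procedures, and without the logarithm.

*Theorem 3.* There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $T\le\exp(n^{1/4})$. For every oblivious protocol of length $T$, which may use $\sigma$, there are a mean $\mu$ and a procedure $f$, with $|y-f(y)|^2=n\sigma^2$ for all $y$, such that

$$P\{|\hat D-D|\ge c\,\rho(n,T)\}\ge c. \tag{7}$$

The same holds for estimating $L/\sigma^2$.

The procedure searches about $n^{1/4}$ lists of candidate directions. Each list holds one real direction among exponentially many spurious ones. The procedure reports a candidate whose score falls in a narrow window. The window is placed so that real and spurious reports are comparably likely, and small perturbations do not move it. Large perturbations receive an uninformative answer.

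Confusing a true winner with a chance winner is a familiar device (Elder 2016; Feldman et al. 2026). The step that yields the exponent $7/8$ is to place the window by rounding the score of the real direction. This makes the confusion a typical event rather than a rare one.

Theorems 1 and 3 together determine the minimax order for oblivious protocols. Fix a small enough $\alpha>0$, let $T\le\exp(n^{1/4})$, and consider fits with $\mathrm{RSS}\le n\sigma^2$. The smallest error bound that can be guaranteed with probability $1-\alpha$ is of exact order $\rho(n,T)$, both for procedures and for modelers with memory. This settles the number of perturbations needed. For $\delta$ between $n^{-1/8}$ and a small constant, an error of order $\delta n$ requires order $\delta^{-2}$ analyses, and that many suffice.

## 6. DISCUSSION: THE COST OF ANALYZING THE ACTUAL DATA

Ye's obstacle was that a human analysis cannot be repeated. Theorem 1 shows that repetition is unnecessary. It is enough that the modeler cannot recognize the round that counts.

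There is nevertheless a price for insisting that this round use the actual data. Suppose that one accepts a fit to $Y+W$, with $W\sim N(0,\tau^2I)$ and $\tau^2=\sigma^2/\sqrt n$. Then $Y-\sqrt n\,W$ is an independent, unbiased observation of $\mu$. When the residual sum of squares is $O(n\sigma^2)$, it estimates the loss of that fit with error $O_p(\sigma^2n^{3/4})$. Theorems 2 and 3 show that, in their settings, this accuracy is out of reach for the fit to $Y$.

The lower bounds are worst-case statements, and the modelers that attain them are artificial. Smooth procedures can be assessed much more accurately. Theorem 3 also does not cover a procedure without memory that is probed interactively, as by a bootstrap centered at the fit, or one whose formula is known. Theorem 1 still gives $n^{7/8}$ in those cases. I do not know whether that order can be improved.

## APPENDIX: PROOFS

By rescaling, take $\sigma=1$ throughout.

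### A.1 Proof of Theorem 1

Write $P_j$ and $E_j$ for probability and expectation when $J=j$. The algorithm is also defined for $j=T$. Put $e_t=X_t-\mu$ and

$$V_t=|b_t-e_0|^2,\qquad A_t=\{u_t'(b_t-e_0)\}^2,\qquad \eta_t=u_t'(W_{t+1}/h-e_0).$$

Update (4) replaces the component of $b_t-e_0$ along $u_t$ by $\eta_t$ and leaves the rest unchanged. Hence

$$V_{t+1}=V_t-A_t+\eta_t^2,\qquad 0\le A_t\le V_t. \tag{A.1}$$

Let $B=1/h+hn^{3/2}$ and $\kappa=1/h+nTh$. The hypotheses give $B\ge2n^{3/4}$, $\kappa\le B$, and $Th\le T^2h\le1/2$.

*Step 1: Moments.* Let $t<j\le T$. Under $P_j$, $e_t\sim N(0,vI)$ with $v=1+(j-t)h$. The variables $(X_0,\ldots,X_t,\omega)$ determine $u_t$ and $e_0$, and they are equivalent to $(e_t,W_1,\ldots,W_t,\omega)$. Given them,

$$W_{t+1}\sim N\{he_t/v,\ h(1-h/v)I\}.$$

So $\eta_t$ is $u_t'(e_t/v-e_0)$ plus a conditionally centered normal variable with variance at most $1/h$. The vector

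$$e_t/v-e_0=(1/v-1)e_t-(W_1+\cdots+W_t)$$

is centered normal, with variance $(v-1)^2/v+th\le Th$ in each coordinate. Any centered normal vector $Z$ satisfies $E|Z|^4\le3(E|Z|^2)^2$. Therefore

$$E_j\eta_t^2\le\kappa,\qquad (E_j\eta_t^4)^{1/2}\le2\sqrt3\,\kappa.$$

By (A.1), $V_j\le|e_0|^2+\sum_{t<j}\eta_t^2$. Thus $(E_jV_j^2)^{1/2}\le2.6n+3.5T\kappa$, and

$$h\sqrt n\,(E_jV_j^2)^{1/2}\le2.6hn^{3/2}+3.5\,(T\sqrt n+h^2T^2n^{3/2})\le6.1B. \tag{A.2}$$

*Step 2: One more round.* Under both $P_j$ and $P_{j+1}$, the vector $e_j$ is independent of $(W_1,\ldots,W_j,\omega)$, and the latter has the same law. The coordinates of $e_j$ have variance $1$ under $P_j$ and $1+h$ under $P_{j+1}$. The density ratio of the two joint laws therefore has $P_j$-variance

$$(1-h^2)^{-n/2}-1\le nh^2,$$

because $nh^2\le1/4$. The variable $V_j-A_j$ is the same function of $(e_j,W_1,\ldots,W_j,\omega)$ under both laws, and it lies in $[0,V_j]$. By (A.1), the Cauchy–Schwarz inequality, and (A.2),

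$$E_{j+1}V_{j+1}\le E_{j+1}(V_j-A_j)+\kappa\le E_jV_j-E_jA_j+7.1B.$$

*Step 3: Summation.* Sum over $j=0,\ldots,T-1$. Since $E_0V_0=n$, this gives $EA_J\le n/T+7.1B$. Also $E|e_0-\varepsilon|^2\le nTh\le B$. Hence

$$E\{u_J'(b_J-\varepsilon)\}^2\le2n/T+16.2B. \tag{A.3}$$

By (2), $\hat D-D=(n-|\varepsilon|^2)-|r|\,u_J'(b_J-\varepsilon)$. The Cauchy–Schwarz inequality gives

$$\frac{(\hat D-D)^2}{n+|r|^2}\le\frac{(n-|\varepsilon|^2)^2}{n}+\{u_J'(b_J-\varepsilon)\}^2.$$

The first term has mean $2\le B$, and (5) follows. ∎

### A.2 Proofs of the Corollaries

By (3), $(\hat L-L)/2=(n-|\varepsilon|^2)/2-|r|\,u_J'(b_J-\varepsilon)$. The last step above then proves Corollary 1.

Under the conditions of Corollary 2, (A.3) gives $n-\hat D=r'\varepsilon+|r|\,o_p(\sqrt n)$. Part a follows from $|r'\varepsilon|\le|r||\varepsilon|$. Part b follows from $r'\varepsilon=\mathrm{RSS}+r'(\hat\mu-\mu)$. ∎

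### A.3 Preliminaries for the Lower Bounds

I choose the mean and the modeler at random, independently of $\varepsilon$ and the seed. A bound on the average probability of error then holds for some fixed choice. Throughout, $n$ is sufficiently large.

Let $\mu\sim N(0,I)$ and $\nu\sim N(0,2I)$ be independent. The modeler is given $\theta_1=2\mu-\nu$ and $\theta_2=2\mu+\nu$. Put $\xi_i=Y-\theta_i$. Computing covariances shows that $Y,\xi_1,\xi_2$ are independent and that $\xi_i\sim N(0,4I)$. Moreover,

$$\varepsilon=Y/2+(\xi_1+\xi_2)/4. \tag{A.4}$$

For a submission $x=Y+d$, the modeler can compute $x-\theta_i=\xi_i+d$. The protocol knows $d$ but is not given the $\xi_i$.

Every fit will have the form $x-\sqrt n\,u$, with $u$ a unit vector. For the designated round let $z=u'\varepsilon$. Then

$$D=|\varepsilon|^2-\sqrt n\,z,\qquad L=|\varepsilon|^2+n-2\sqrt n\,z.$$

Since $|\varepsilon|^2=n+O_p(\sqrt n)$, an estimate of $D$ or $L$ yields an estimate $\hat z$ of $z$. It suffices to show that every $\hat z$ errs by a constant multiple of $\sqrt m$ with a fixed positive probability, where $m\to\infty$ is specified below. The error for $D$ and $L$ is then at least of order $\sqrt{nm}$, with the same probability up to $o(1)$.

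*The gauge.* Let $C(x)=|x-\theta_1|^2$ and $\mathcal I=[4n-40\sqrt n,\ 4n+40\sqrt n]$. Since $C(Y)=|\xi_1|^2$ has mean $4n$ and variance $32n$,

$$P\{C(Y)\in\mathcal I\}\ge.98. \tag{A.5}$$

If $d$ is independent of $\xi_1$, then $d'\xi_1\ge-2|d|\sqrt{2\Lambda}$ with probability at least $1-e^{-\Lambda}$. On that event

$$C(Y+d)-C(Y)=|d|^2+2d'\xi_1\ge|d|^2/2-16\Lambda. \tag{A.6}$$

*The hidden sign.* Fix a block of $m$ coordinates and a vector $d$. Let $s$ be a uniform random sign. Let $a$ equal $s(\xi_2+d)$ on the block and zero elsewhere, and let $u=a/|a|$. Given $a$, the odds of $s=+1$ are $\exp(a'd/2)$. Also $u'\xi_2=s|a|-u'd$. By (A.4), the two possible values of $u'\varepsilon$ given $(Y,\xi_1,a)$ differ by $|a|/2$. Consequently, on the event

$$|a|^2\ge m,\qquad |a'd|\le2, \tag{A.7}$$

any estimate based on $(Y,\xi_1,a)$ errs by at least $\sqrt m/4$ with conditional probability at least $1/(1+e)>1/4$.

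The first condition in (A.7) fails with probability at most $P(\chi^2_m<m/4)$, which is exponentially small in $m$. If $\tilde d$ is the part of $d$ in the block, then

$$E|a'd|\le2|\tilde d|+|\tilde d|^2. \tag{A.8}$$

### A.4 Proof of Theorem 2

Take $N$ disjoint blocks of $m=\lfloor n/N\rfloor$ coordinates. The modeler orders them at random and draws independent uniform signs $s_1,\ldots,s_N$. Certain rounds are *updates*. At the $j$th update, with submission $Y+d_j$, the modeler sets $a_j=s_j(\xi_2+d_j)$ on the $j$th block. It uses $u=a_j/|a_j|$ until the next update. Before the first update it uses a fixed unit vector. Whether a round is an update will depend only on the values of $C$ at the submissions so far.

Let $\mathcal G$ be generated by $Y$, $\xi_1$, the seed, the order of the blocks, and all the $a_j$. The submissions, fits, update times, designated round, and estimate are all $\mathcal G$-measurable. Each $d_j$ is a function of $(Y,\xi_1)$, the seed, the earlier blocks, and $a_1,\ldots,a_{j-1}$. The joint density of the pairs $(s_j,a_j)$ therefore factors, and given $\mathcal G$ the odds of $s_j=+1$ are still $\exp(a_j'd_j/2)$.

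It is thus enough to show that, with probability at least $.9$, the update in force at the designated round satisfies (A.7). The error is then at least $\sqrt m/4$ with probability at least $.225$.

*Case 1: $T\le n^{1/4}$.* Take $N=T$ and make every round an update. The designated round has $d_j=0$, and with probability tending to $1$ all the $a_j$ satisfy $|a_j|^2\ge m$. Here $\sqrt{nm}$ is of order $n/\sqrt T$.

*Case 2: $T>n^{1/4}$.* Let $\Delta=60n^{1/4}\sqrt{\log T}$ and $N=\lceil10^5\Delta\rceil$. A round is an update if its value of $C$ lies in $\mathcal I$ and, when there has been an earlier update, is at least $\Delta$ below the value at the last one. There are at most $M=1+80\sqrt n/\Delta\le N/2$ updates.

Condition on $Y$, $\xi_2$, the seed, the order, and the signs. The displacement $d$ in a round is then determined by the set of earlier update times. So at most $T^{M+1}$ displacements are possible, and this collection does not depend on $\xi_1$. Put $\Lambda=(M+1)\log T+4$. With probability at least $1-e^{-4}>.98$, inequality (A.6) holds for all of them. Moreover,

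$$\Lambda=\Delta/45+2\log T+4\le\Delta/16,$$

because $\log T\le n^{1/4}$.

Suppose that this event occurs and that $C(Y)\in\mathcal I$. Call an update *close* if its gauge value is below $C(Y)+\Delta$ and $|d_j|^2\le4\Delta$. The designated round has gauge value $C(Y)$. It is either an update itself or fails to undercut the last update by $\Delta$. In both cases the update in force has gauge value below $C(Y)+\Delta$, and (A.6) shows that it is close. By (A.6) again, close updates have gauge values in $[C(Y)-\Delta,\ C(Y)+\Delta)$. Successive values differ by at least $\Delta$, so there are at most two close updates.

Whether an update is close is determined before its block is revealed. That block is uniform among at least $N/2$ unused blocks, on which $\xi_2$ is still independent of the past. For each of the first two close updates, the part $\tilde d$ of the displacement in the block therefore satisfies $E|\tilde d|^2\le8\Delta/N\le10^{-4}$. By (A.8) and Markov's inequality, (A.7) fails for either of them with total probability at most $.021+o(1)$.

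Together with (A.5), the total probability of failure is below $.1$. Finally, $\sqrt{nm}$ is of order $n^{7/8}(\log T)^{-1/4}$. ∎

### A.5 Proof of Theorem 3

The protocol is oblivious. Hence the displacements $d_t=X_t-Y$ are independent of $\xi_1$, $\xi_2$, and all the random ingredients introduced below. For each value of those ingredients and of $(\theta_1,\theta_2)$, the construction defines a deterministic Borel procedure.

*Case 1: $T\le n^{1/4}$.* Take $N=4T$ blocks of $m=\lfloor n/N\rfloor$ coordinates. Partition $\mathbb R^n$ into cubes of side $1/n$, and assign each cube an independent uniform block and sign $s$. On a cube with center $\bar x$, let $u$ be the unit vector along $s(\bar x-\theta_2)$ restricted to the assigned block.

With probability at least $3/4$, no submission outside the cube of $Y$ is assigned the block of that cube. On this event the sign of that cube, and $\xi_2$ on its block, affect the fits only through the vector $a$ of Section A.3. Here $d$ is the displacement from $Y$ to the center of its cube, so $|d|\le n^{-1/2}$. By (A.8), condition (A.7) holds with probability tending to $1$. The error is therefore at least $\sqrt m/4$ with probability at least $3/16-o(1)$.

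*Case 2: $T>n^{1/4}$.* Let $N=\lfloor n^{1/4}\rfloor$, $m=\lfloor n/N\rfloor$, and $H=AN$, where $A$ is a constant chosen in Step 1. For large $n$, $1\le H\le\sqrt m$.

*Step 1: Scores.* Let $\zeta$ and $g$ be independent $N(0,I_m)$ vectors, and let $w=\zeta+g$. Given $w$, we have $g\sim N(w/2,I/2)$. Write $\varphi$ for the $N(0,I_m)$ density. The conditional density of $g$ is $\varphi(g)e^{S(g,w)}$, where the *score* is

$$S(g,w)=\frac m2\log2+\frac{|w|^2}4-\frac{|w-g|^2}2.$$

The vector $G=\sqrt2(g-w/2)$ is standard normal and independent of $w$. For any $\delta\in\mathbb R^m$,

$$S(g,w+\delta)-S(g,w)=G'\delta/\sqrt2-|\delta|^2/4. \tag{A.9}$$

Let $p_w$ and $\bar S(w)$ be the conditional density and mean of $S(g,w)$ given $w$. There are absolute constants $K,k>0$ such that, for large $m$,

$$\begin{aligned}p_w(t)&\le K/\sqrt m&&\text{for all }w,t,\\ p_w(t)&\ge k/\sqrt m&&\text{if }|w|^2\le3m\text{ and }|t-\bar S(w)|\le10\sqrt m.\end{aligned} \tag{A.10}$$

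To see this, note that given $w$, the variable $2|w-g|^2$ is noncentral $\chi^2_m$ with noncentrality $|w|^2/2$. Its characteristic function has modulus at most $(1+4t^2)^{-m/4}$, and Fourier inversion gives the upper bound. If $|w|^2\le3m$, the conditional variance of the score lies in $[m/8,m/2]$. The central limit theorem and dominated convergence in the inversion formula then show that the standardized density converges uniformly to the normal density, along any sequence of such $w$. This gives the lower bound.

Set $A=\max\{800,\ 2(1+K)\}$.

*Step 2: The procedure.* Call $x$ *admissible* if $C(x)\le4n+40\sqrt n$. Let $Q$ be a uniformly distributed orthogonal matrix, and take $N$ disjoint blocks of $m$ coordinates of $Q(x-\theta_2)/2$. Independently for each block, draw:

- a vector $g\sim N(0,I_m)$;
- an offset $U$, uniform on $[0,2H)$;
- for each *level* $\ell\in U+2H\mathbb Z$, a finite Poisson set $\Pi_\ell\subset\mathbb R^m$ with intensity $(\sqrt m/H)e^\ell\varphi$.

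If the block's input is $v$, put $w=v+g$ and let $\ell$ be the level for which $S(g,w)\in[\ell-H,\ell+H)$. A point $g'$ of $\Pi_\ell\cup\{g\}$ is *flagged* if $S(g',w)\in[\ell,\ell+1]$.

Suppose that $x$ is admissible and that exactly one point $g^*$ is flagged among all the blocks. Place $g^*-w/2$ in its block, apply $Q'$, and normalize to obtain $u$. In every other case let $u$ be a fixed unit vector.

At the submission $Y+d_t$, a block's input is $\zeta+\delta_t$. Here $\zeta$ and $\delta_t$ are the corresponding blocks of $Q\xi_2/2$ and $Qd_t/2$. The vectors $\zeta$ of the different blocks are independent $N(0,I_m)$ and are independent of $Q$. From now on $w=\zeta+g$ and $\ell$ denote the values at $Y$.

*Step 3: Admissible perturbations are small.* Apply (A.5), and apply (A.6) with $\Lambda=\log T+4$. With probability at least $.96$, $Y$ is admissible and every admissible submission has $|d_t|^2\le200\sqrt n$.

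The projection of a fixed vector $d$ on a uniformly random $m$-dimensional subspace has squared norm above $2(m/n)|d|^2$ with probability at most $e^{-.15m}$ (Dasgupta and Gupta 2003, lemma 2.2). Since $\log(TN)=o(m)$, the following event $\mathcal E$ has probability at least $.95$:

- $Y$ is admissible;
- in every block, every admissible submission has $|\delta_t|^2\le100\sqrt n/N\le200N$.

The event $\mathcal E$ depends only on $(Y,\xi_1,Q)$ and the seed. Condition on these variables, with $\mathcal E$ occurring. Call a block *steady* if $|S(g,w+\delta_t)-S(g,w)|\le H/8$ for every admissible submission. Since $|\delta_t|^2/4\le H/16$, (A.9) shows that a block fails to be steady with probability at most

$$2T\exp\left\{-\frac{(H/16)^2}{200N}\right\}\le2e^{-10N}. \tag{A.11}$$

*Step 4: Flags are rare.* Because $U$ is uniform, $g$ is flagged at $Y$ with probability exactly $1/(2H)$, given $(g,w)$. Given $(g,w,U)$, the number of flagged points of $\Pi_\ell$ is Poisson with mean

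$$\lambda(w,\ell)=\frac{\sqrt m}{H}\int_\ell^{\ell+1}e^{\ell-t}p_w(t)\,dt\le\frac KH.$$

A block thus has a flag at $Y$ with probability at most $(1+K)/H\le1/(2N)$.

Fix one block. With probability at least $1/2$, no other block has a flag at $Y$. Condition also on the ingredients and the vectors $\zeta$ of the other blocks, and suppose that this is so.

*Step 5: Real and spurious flags.* For the fixed block consider two disjoint events at $Y$:

- $F_1$: the point $g$ is flagged, and no Poisson point is flagged.
- $F_2$: $S(g,w)\in[\ell-3H/4,\ \ell-H/4]$, and exactly one Poisson point is flagged.

On either event define the *record* $(w,U,\ell,g^*,\Pi^\circ)$. Here $g^*$ is the flagged point and $\Pi^\circ$ is the set of unflagged points of $\Pi_\ell$.

If the block is steady, then on either event its level is $\ell$ at every admissible submission. On $F_2$ the point $g$ is never flagged at these submissions. In both cases, then, the flagged points at submission $t$ are exactly those $g'\in\Pi^\circ\cup\{g^*\}$ with $S(g',w+\delta_t)\in[\ell,\ell+1]$. It follows that, on $F_1\cup F_2$ and for a steady block, $\hat z$ equals a function $\psi$ of the record. The function is the same for both events.

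Given $(w,U)$, the pair $(\ell,g^*)$ has subprobability density

$$\varphi(g^*)\,e^{S(g^*,w)}e^{-\lambda(w,\ell)}\quad\text{on }F_1,\qquad q\,\frac{\sqrt m}{H}\,e^\ell\varphi(g^*)\,e^{-\lambda(w,\ell)}\quad\text{on }F_2,$$

where $q=\int_{\ell-3H/4}^{\ell-H/4}p_w(t)\,dt$. Both densities are supported on $S(g^*,w)\in[\ell,\ell+1]$. In both cases $\Pi^\circ$ is conditionally the same Poisson process on the complement of that set.

Put $G^*=\sqrt2(g^*-w/2)$. Call a record *regular* if

$$|w|^2\le3m,\qquad|\ell-\bar S(w)|\le9\sqrt m,\qquad|G^*|\ge\sqrt m/2.$$

For regular records, (A.10) gives $q\ge kH/(2\sqrt m)$. The density on $F_2$ is therefore at least $k/(2e)$ times the density on $F_1$.

With probability at least $.98$, we have $|w|^2\le3m$, $|S(g,w)-\bar S(w)|\le8\sqrt m$, and $|G|\ge\sqrt m/2$. Step 4 then gives

$$P(F_1\text{ with a regular record})\ge\frac{.98\,e^{-K/H}}{2H}\ge\frac1{4H}. \tag{A.12}$$

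*Step 6: The two events have different answers.* Since $\zeta=w/2-G/\sqrt2$, identity (A.4) gives

$$z=z_0-\frac{G'G^*}{2\sqrt2\,|G^*|},$$

where $z_0$ is determined by the record and the conditioning variables. Consider a regular record.

On $F_1$ we have $G=G^*$, so $G'G^*/|G^*|\ge\sqrt m/2$, and $z$ is determined by the record. On $F_2$, given the record, $G$ is a standard normal vector conditioned on an event of probability $q$. Hence $G'G^*/|G^*|\le\sqrt m/4$, except with conditional probability at most $e^{-m/32}/q\le1/2$. Outside this exception the two values of $z$ differ by at least $\sqrt m/(8\sqrt2)>2\sqrt m/23$.

For each regular record, therefore, $\psi$ errs by at least $\sqrt m/23$ either surely on $F_1$ or with conditional probability at least $1/2$ on $F_2$. Let $k'=\min\{1,k/(4e)\}$. By (A.11), (A.12), and the comparison of densities,

$$P\{F_1\cup F_2\text{ occurs and }|\hat z-z|\ge\sqrt m/23\}\ge\frac{k'}{4H}-2e^{-10N}\ge\frac{k'}{8H}.$$

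Now remove the conditioning of Steps 3 and 4, which costs a factor of at most $.95\times1/2$. The resulting events for different blocks are disjoint, because each requires its block to be the only one with a flag at $Y$. Summing over the $N$ blocks,

$$P\{|\hat z-z|\ge\sqrt m/23\}\ge\frac{.95}{2}\cdot\frac{Nk'}{8H}\ge\frac{k'}{17A}.$$

Since $\sqrt{nm}$ is of order $n^{7/8}$, the proof is complete. ∎
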